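# A Direct Proof of the CoCoSSC Guarantees for Noisy and Missing Observations

Claude

*Autonomous unpublished manuscript*

In this note we give a short proof of the subspace detection theorems for the CoCoSSC algorithm of Shi and Iyengar [SI20, Theorems 9.1 and 9.2]. Section 1 states the results, with the original noise thresholds, tolerances and success probability. The printed theorems omit some hypotheses and are false without them, so we make these explicit. Section 2 gives the proof, and two probabilistic lemmas are proved in Sect. 4. Section 3 contains counterexamples to the printed statements and is not used in the proof. We close with some remarks in Sect. 5. Numbers of the form 9.x refer to [SI20].

## 1 Main Results About the CoCoSSC Algorithm

The columns of $Y=(y_1,\dots,y_N)\in\mathbb R^{n\times N}$, $N\ge3$, are unit vectors divided into clusters. Cluster $\ell$ has $N_\ell$ points and lies in a subspace $\mathcal U_\ell$ of dimension $d_\ell$, with orthonormal basis $U_\ell$. Put $d=\max_\ell d_\ell$ and $G=Y^\top Y$. From the observed matrix $X$ one forms an unbiased estimate $\widetilde\Sigma$ of $G$, as in [LW12, Lou14].

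- **Gaussian noise.** Here $X=Y+Z$, the entries of $Z$ are independent $N(0,\sigma^2/n)$ with $\sigma>0$, and $\widetilde\Sigma=X^\top X-\sigma^2I$.
- **Missing data.** Here $X_{mj}=R_{mj}Y_{mj}/\rho$, the $R_{mj}$ are independent Bernoulli$(\rho)$, and $\widetilde\Sigma=X^\top X-(1-\rho)\operatorname{diag}(X^\top X)$.

Both $Z$ and $R$ are independent of $Y$. For tolerances $\Delta_{jk}>0$, write $\|M\|_\Delta=\max_{j,k}|M_{jk}|/\Delta_{jk}$. CoCoSSC picks a matrix $A=\widetilde X^\top\widetilde X$ from

$$S=\{A\succeq0:\ \|A-\widetilde\Sigma\|_\Delta\le1\}.$$

For each $i$ it returns a minimizer $c_i$ of

$$F_i(c)=\tfrac12\|\tilde x_i-\widetilde Xc\|_2^2+\lambda\|c\|_1$$

over the vectors $c\in\mathbb R^N$ whose $i$th coordinate is zero. We put $\lambda$ on the penalty, as the order $\lambda\asymp1/\sqrt d$ in Theorems 9.1 and 9.2 requires. The parameter in Eq. (9.2) is its reciprocal.

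Following [DZ17], we call a minimizer of $\|A-\widetilde\Sigma\|_\Delta$ over $A\succeq0$ a *nearest matrix*. One always exists, and it lies in $S$ whenever $S\neq\emptyset$.

**Definition 1 (Subspace Detection Property (SDP), [WX16])** The matrix $A$ *yields the SDP* if, for every $i$, every minimizer of $F_i$ is non-zero and is supported in the cluster of $i$.

### 1.1 The Non-Uniform Semi-Random Model

**Definition 2 (Non-Uniform Semi-Random Model, [SI20])** The subspaces are fixed and the points are independent. In cluster $\ell$ we have $y_i=U_\ell\alpha_i$, where $\alpha_i$ has law $P_\ell$ on the unit sphere of $\mathbb R^{d_\ell}$. The density of $P_\ell$ with respect to the uniform probability measure lies between $\underline C>0$ and $\overline C$.

**Definition 3 (Affinity and Incoherence)** Put $\chi_{k\ell}=\|U_k^\top U_\ell\|_F$ and $\chi=\max_{k\ne\ell}\chi_{k\ell}$. Let $\mu\ge1$ be the least number such that every row of every $U_\ell$ has squared norm at most $\mu d_\ell/n$.

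We abbreviate

$$\Lambda=\log(\overline CN/\underline C),\qquad \tau=\sqrt{\frac{\log N}{n}},\qquad \delta=\frac{\mu d\log N}{\rho\sqrt n},\qquad s=\frac{\sqrt{\mu d}\,\tau}{\rho}.$$

Fix any $a\in(0,1)$ and set $\lambda=a/\sqrt d$. (For $d=1$ and clean data, $a\ge1$ gives $c_i=0$.) All constants depend only on $a$ and on the constants in the choice of $\Delta$.

**Assumption 1** For a sufficiently small constant $\kappa>0$,

$$\gamma:=\max_{k\ne\ell}\ \chi_{k\ell}\min\Big\{1,\frac{\Lambda}{\sqrt{d_kd_\ell}}\Big\}\le\frac\kappa d, \tag{1}$$

$$\underline C\,N_\ell\ge\kappa^{-1}\log N\quad\text{for all }\ell. \tag{2}$$

**Theorem 1 (The Gaussian Noise Model)** *Let Assumption 1 hold and let $\Delta_{jk}\asymp\sigma^2\tau$ for all $j,k$. There is a constant $K_0>0$ with the following property. If*

$$\sigma<K_0\Big(\frac{n}{d^3\Lambda^2}\Big)^{1/4}, \tag{3}$$

*then with probability $1-O(N^{-10})$ every $A\in S$ and every nearest matrix yields the SDP.*

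**Theorem 2 (The Missing Data Model)** *Let Assumption 1 hold, let $\Delta_{jk}\asymp\delta$ for $j\ne k$, and let $\Delta_{jj}\asymp\delta/\sqrt\rho$. There is a constant $K_1$ with the following property. If*

$$\rho>K_1\max\Big\{(\mu\chi d^{5/2}\log^2N)^{2/3}n^{-1/3},\ (\mu^2d^{7/2}\log^2N)^{2/5}n^{-2/5}\Big\}, \tag{4}$$

*then with probability $1-O(N^{-10})$ every nearest matrix yields the SDP. So does every $A\in S$, provided that*

$$\delta\le 1/(K_1d). \tag{5}$$

**Remark 1** Conditions (3) and (4) are those of Theorems 9.1 and 9.2. Conditions (1), (2) and (5) are not printed there, and Sect. 3 shows that none of them can be deleted.

- The original proof also needs (1) and (5). With its in-radius estimate $r\gtrsim1/\sqrt d$, its condition (9.4) calls for $\tilde\mu+\psi_1\tau\lesssim1/d$. Inserting its bounds on $\tilde\mu$ (Eq. (9.11) or Lemma 9.5) and on $\psi_1$ (Lemma 9.2) gives conditions at least as strong as (1) and (5), up to constants.
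- For equal dimensions, (1) holds if $\chi\le\kappa/\Lambda$. Condition (5) follows from (4) once $n\ge\mu^2d^6\log^2N$.
- Condition (2) replaces the hypothesis $N_\ell\ge2\overline Cd_\ell/\underline C$, which we do not use. That hypothesis implies (2) when $d_\ell\ge(2\kappa)^{-1}\log N$.

**Remark 2** Suppose the constants in $\Delta$ are large enough. The proofs then show that $G\in S$ in Theorem 2, and also in Theorem 1 when $\sigma\ge1$. For small $\sigma$ the printed tolerance can leave $S$ empty (Example 3). One may then use a nearest matrix, or take $\Delta_{jk}\asymp(\sigma+\sigma^2)\tau$, for which $G\in S$ and the proof is unchanged.

The proof in [SI20] adapts the dual certificate method of [SC12, WX16], which is also used in [CJW17]. It introduces a dual program, a restricted primal–dual pair and an auxiliary noiseless program. It then imports an in-radius theorem for random polytopes, and treats non-uniform densities by two coupling arguments.

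We need none of these steps. We compare a minimizer with the zero vector and with its own within-cluster part. The only external results used, apart from elementary inequalities, are the scalar inequalities of Bernstein and Paley–Zygmund.

The closest earlier work we know is by Tsakiris and Vidal [TV18]. For Lasso SSC they already replace the in-radius by the largest correlation of a point with its own cluster, while still working with dual vectors. Splitting a representation by cluster goes back to Elhamifar and Vidal [EV13]. Comparing inner products within and across clusters underlies the thresholding method of [HB15].

The same proof gives the rate $\rho=\Omega(n^{-1/2})$ without using the norms $\|y_i\|_2$ in the algorithm. Section 9.5 poses this as an open problem.

**Corollary 1** *In the missing data model, let Assumption 1 hold and let $\Delta_{jk}=Ks$ for all $j,k$, with $K$ a large constant. There is a constant $K_2$ such that, if $\rho\ge K_2\sqrt{\mu d^3\log N/n}$, then with probability $1-O(N^{-10})$ the set $S$ is non-empty and all its members yield the SDP.*

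### 1.2 The Fully Random Model

For random subspaces no separation hypothesis is needed. The following is the counterpart of Corollary 9.1.

**Corollary 2** *If the subspaces are independent, uniformly distributed and of dimension $d$, then Theorem 2 holds without (1) and without the first term of the maximum in (4).*

Since $\mu$ is now random, this means that with probability $1-O(N^{-10})$ the remaining hypotheses imply the conclusion.

## 2 Proofs

### 2.1 Noise Bounds and the Pre-Processing Step

**Lemma 1** *Conditionally on $Y$, with probability $1-O(N^{-10})$ we have $\max_{j,k}|\widetilde\Sigma_{jk}-G_{jk}|\le\varepsilon$. Here, for an absolute constant $C$,*

$$\varepsilon=C(\sigma\tau+\sigma^2\tau+\sigma^2\tau^2)\ \ \text{(Gaussian noise)},\qquad \varepsilon=C(s+s^2)\ \ \text{(missing data)}.$$

Work on this event, and let $\Delta_{\min}$ be the smallest tolerance. Since $G\succeq0$, we have $G\in S$ if $\Delta_{\min}\ge\varepsilon$. As in [DZ17], a nearest matrix satisfies $\|A-G\|_\Delta\le2\|G-\widetilde\Sigma\|_\Delta$ by the triangle inequality. Hence

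$$|A_{jk}-G_{jk}|\le\begin{cases}\varepsilon+\Delta_{jk}&\text{if }A\in S,\\ 2\varepsilon\,\Delta_{jk}/\Delta_{\min}&\text{if $A$ is a nearest matrix.}\end{cases} \tag{6}$$

### 2.2 A Deterministic Success Condition

**Theorem 3** *Let $A=\widetilde X^\top\widetilde X$, and suppose $|A_{jk}|\le\beta$ whenever $j$ and $k$ lie in different clusters. Then $A$ yields the SDP if, for every $i$,*

$$\beta\Big(1+\frac{A_{ii}}{2\lambda}\Big)<\lambda<\max_{j\ne i}|A_{ij}|. \tag{7}$$

*Proof* Write a minimizer as $c=u+v$, with $u$ supported in the cluster of $i$ and $v$ outside it. Comparison with zero gives

$$\lambda\|u\|_1\le F_i(c)\le F_i(0)=A_{ii}/2.$$

Comparison with $u$ gives

$$\begin{aligned}0\ge F_i(c)-F_i(u)&=\tfrac12\|\widetilde Xv\|_2^2-\langle\tilde x_i-\widetilde Xu,\widetilde Xv\rangle+\lambda\|v\|_1\\&\ge\big(\lambda-\beta(1+\|u\|_1)\big)\|v\|_1.\end{aligned}$$

The last bracket is positive by (7), so $v=0$.

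Now take $j\ne i$ with $|A_{ij}|>\lambda$. For small $t\neq0$ with the sign of $A_{ij}$,

$$F_i(te_j)-F_i(0)=-|t|(|A_{ij}|-\lambda)+t^2A_{jj}/2<0.$$

Thus $c\ne0$. □

### 2.3 Bounding $\tilde\mu$ and $\zeta$ in Randomized Models

Let $\tilde\mu$ be the largest $|G_{jk}|$ with $j,k$ in different clusters, so that $\tilde\mu\le\chi$ always. Put $\zeta=\min_i\max_{j\ne i}|G_{ij}|$ and $b=(1+a)/2$.

**Lemma 2** *Each of the following holds with probability $1-O(N^{-10})$.*

*(a) $\tilde\mu\lesssim\gamma$.*

*(b) Under (2), $\zeta\ge b/\sqrt d$.*

*(c) In the fully random model, $\tilde\mu\lesssim\sqrt d\,\tau$.*

### 2.4 Proofs of the Main Results

Work on the events of Lemmas 1 and 2. Let $E_1$ and $E_2$ bound $|A_{jk}-G_{jk}|$ off and on the diagonal, respectively. It suffices to show that

$$(\tilde\mu+E_1)(1+E_2)\le\frac{\kappa_0}{d},\qquad \kappa_0=\tfrac13\min\{a^2,1-a\}. \tag{8}$$

Indeed, take $\beta=\tilde\mu+E_1$. Since $\lambda<1$ and $A_{ii}\le1+E_2$, inequality (8) gives

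$$\beta\big(\lambda+A_{ii}/2\big)\le\frac{3\kappa_0}{2d}<\lambda^2,\qquad \max_{j\ne i}|A_{ij}|\ge\frac b{\sqrt d}-\frac{\kappa_0}d>\lambda,$$

which is (7). We choose $\kappa$ so small that (1) and Lemma 2(a) give $\tilde\mu\le\kappa_0/(4d)$.

*Proof of Theorem 1* Take $K_0\le1$. Since $\Lambda\ge\log N\ge1$ and $n\ge d$, condition (3) gives

$$\sigma\tau\le K_0(nd^3)^{-1/4}\le K_0/d,\qquad \sigma^2\tau\le K_0^2d^{-3/2}.$$

By (6), $E_1,E_2\lesssim K_0/d$. So (8) holds for small $K_0$. □

*Proof of Theorem 2* Take $K_1\ge1$. The two terms in (4) give

$$\chi\delta/\sqrt\rho\le K_1^{-3/2}d^{-3/2},\qquad \delta^2/\sqrt\rho\le K_1^{-5/2}d^{-3/2}. \tag{9}$$

By definition $s\le\delta/\sqrt d$, which is at most $1/(K_1d)$ by the second bound. In particular $\varepsilon\lesssim s$. For a nearest matrix, and under (5) for every $A\in S$, inequality (6) therefore gives

$$E_1\lesssim\min\{\delta,\,1/(K_1d)\},\qquad E_2\lesssim\delta/\sqrt\rho. \tag{10}$$

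By (9) and (10),

$$(\tilde\mu+E_1)(1+E_2)\le\tilde\mu+E_1+\chi E_2+E_1E_2\le\frac{\kappa_0}{4d}+O\Big(\frac1{K_1d}\Big).$$

So (8) holds for large $K_1$. □

*Proof of Corollary 1* Here $s\le1/(K_2d)\le1$. Thus $\varepsilon\le2Cs$, and $G\in S$ if $K\ge2C$. By (6), $E_1,E_2\lesssim1/(K_2d)$, which gives (8) for large $K_2$. □

*Proof of Corollary 2* By Lemma 2(c), $\tilde\mu\lesssim s$, so $\tilde\mu$ obeys the bound on $E_1$ in (10). The second inequality in (9) alone now gives (8). □

## 3 Counterexamples to the Printed Statements

Each example satisfies the printed hypotheses of the theorem concerned. Points are uniform on the unit sphere of their subspace.

**Example 1 (Separation)** Put two clusters of size $N/2$ on the line spanned by $(1,\dots,1)$, so that $d=\chi=\mu=1$. For fixed $\sigma,\rho$ and large $n$, both (3) and (4) hold. The law of $X$ does not depend on the partition into clusters. Under a uniformly random balanced partition, the first index in the support of $c_1$, if there is one, lies in the cluster of point 1 with probability below $1/2$. So for some partition the SDP has probability below $1/2$.

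In the Gaussian model the same holds for two distinct lines at a small enough angle, because the law of $X$ is continuous in total variation as the angle varies. Thus (1) cannot be deleted.

**Example 2 (Cluster Size)** Put $N_1\ge4$ points in a plane and the rest on an orthogonal line. Span both by columns of a Hadamard matrix, so that $\mu=1$. Fix $N,\sigma,\rho$ and take $n$ so large that the bounds in (6) are below $\lambda/2$.

With probability $(\frac2\pi\arcsin\frac\lambda2)^{N_1-1}$, we have $|G_{1j}|\le\lambda/2$ for all $j\ne1$. If the event of Lemma 1 also occurs, then for every $c\ne0$,

$$F_1(c)-F_1(0)\ge\big(\lambda-\max_{j\ne1}|A_{1j}|\big)\|c\|_1>0.$$

Hence $c_1=0$. A failure probability of $O(N^{-10})$ therefore forces $N_1\gtrsim\log N$.

**Example 3 (Empty $S$ for Small $\sigma$)** Put $n$ points on each coordinate axis. Fix $n$ so large that all $\Delta_{jk}\le\sigma^2/4$, and let $\sigma\to0$. Two points on one axis give a vector $w_0=e_j\pm e_k\in\ker Y$. Since $Y$ has full row rank, the projection $w$ of $w_0$ onto $\ker X$ tends to $w_0$ in probability. Any $A\in S$ would satisfy

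$$0\le w^\top Aw\le-\sigma^2\|w\|_2^2+\tfrac14\sigma^2\|w\|_1^2=\sigma^2(-1+o(1)).$$

So $S$ is empty with probability tending to one.

**Example 4 (A Bad Member of $S$ When (5) Fails)** Let $\rho=1$, so that $\widetilde\Sigma=G$. Take two clusters of $2d$ points. The first subspace is spanned by $d$ Hadamard columns and the second by one further column. Then $\chi=0$ and $\mu=1$. Let $n$ be the least power of two satisfying (4), and let $d\to\infty$. Assumption 1 holds, and $\delta\asymp d^{-3/4}$.

Put $\eta=d^{-4/5}$. For the first cluster, $k\le2d$, set $\tilde x_k=(y_k,\sqrt\eta\,e_k)\in\mathbb R^n\times\mathbb R^{2d}$. Let $c$ minimize $F_1$ among the vectors supported in this cluster. Choose $\omega\in\{\pm1\}^{2d}$ to match the signs of $e_1-c$ on this cluster. For the second cluster set $\tilde x_j=\pm(0,\omega/\sqrt{2d})$, according to the sign of $y_j$.

The resulting Gram matrix $A$ differs from $G$ entrywise by at most $\max\{\eta,\sqrt{\eta/(2d)}\}=o(\delta)$. Hence $A\in S$. For $j$ in the second cluster,

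$$|\langle\tilde x_j,\tilde x_1-\widetilde Xc\rangle|=\sqrt{\eta/(2d)}\,(1+\|c\|_1). \tag{11}$$

For $2\le k\le2d$ put $g_k=G_{1k}$ and $h_k=\operatorname{sgn}(g_k)(|g_k|-\lambda)_+$, with all other coordinates zero. Let $B$ be the operator norm of the first diagonal block of $A$. With probability tending to one:

- $\|g\|_\infty\lesssim\sqrt{\log d/d}$, by (12) below and Markov's inequality.
- $\|h\|_2\gtrsim1$, since a constant fraction of the $|g_k|$ exceed $b/\sqrt d$, by the proof of Lemma 2(b) and the law of large numbers.
- $B\lesssim1$, since the points are the normalized columns of a $d\times2d$ standard Gaussian matrix. Its columns have norm at least $\sqrt d/2$, and its operator norm is $O(\sqrt d)$ [Ver18, Theorem 4.4.5].

Expanding $F_1$ gives

$$-\|g\|_\infty\|c\|_1\le F_1(c)-F_1(0)\le F_1(h/B)-F_1(0)\le-\|h\|_2^2/(2B).$$

So $\|c\|_1\gtrsim\sqrt{d/\log d}$. The quantity (11) is then at least of order $d^{-2/5}/\sqrt{\log d}$, which exceeds $\lambda$. A small change in coordinate $j$ lowers $F_1$ below $F_1(c)$, so every minimizer has a false discovery.

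## 4 Technical Details

**Proof of Lemma 1** We use Bernstein's inequality in the following form [BLM13, Theorem 2.10]. If the $\xi_m$ are independent and $\sum_m\mathbb E|\xi_m|^q\le\frac12q!\,VB^{q-2}$ for all integers $q\ge2$, then

$$\Pr\Big(\Big|\sum_m(\xi_m-\mathbb E\xi_m)\Big|>\sqrt{2Vt}+Bt\Big)\le2e^{-t}.$$

We take $t=12\log N$ and a union bound over the $N^2$ entries.

In the Gaussian model,

$$\widetilde\Sigma_{jk}-G_{jk}=(y_j^\top z_k+z_j^\top y_k)+(z_j^\top z_k-\mathbb E\,z_j^\top z_k).$$

The first bracket is a centered Gaussian of variance at most $4\sigma^2/n$. It is $O(\sigma\tau)$ except with probability $2e^{-t}$. For the second, let $\xi_m=Z_{mj}Z_{mk}$. By Cauchy–Schwarz,

$$\mathbb E|\xi_m|^q\le(2q-1)!!\,(\sigma^2/n)^q\le q!\,(2\sigma^2/n)^q.$$

So $B=2\sigma^2/n$ and $V=8\sigma^4/n$ are admissible, and the deviation is $O(\sigma^2\tau+\sigma^2\tau^2)$.

In the missing data model $\widetilde\Sigma_{jj}=\rho\|x_j\|_2^2$ and $R_{mj}^2=R_{mj}$. Hence one formula covers all entries, including the diagonal:

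$$\widetilde\Sigma_{jk}=\sum_m\xi_m,\qquad \xi_m=Y_{mj}Y_{mk}\,\frac{R_{mj}R_{mk}}{\mathbb E[R_{mj}R_{mk}]}.$$

The sum has mean $G_{jk}$, and the denominator is at least $\rho^2$. Put $B=\mu d/(n\rho^2)$. From $Y_{mj}^2\le\mu d/n$ and $\sum_mY_{mk}^2=1$ we get $|\xi_m|\le B$ and $\sum_m\mathbb E\xi_m^2\le B$. So $V=B$ is admissible, and the deviation is $O(s+s^2)$. □

**Proof of Lemma 2** Let $\alpha$ be uniform on the unit sphere of $\mathbb R^p$. A standard Gaussian vector is $\alpha$ times an independent length. For every integer $q\ge1$ this gives

$$\mathbb E\langle v,\alpha\rangle^{2q}=\frac{1\cdot3\cdots(2q-1)}{p(p+2)\cdots(p+2q-2)}\,\|v\|_2^{2q}\le\Big(\frac{q\|v\|_2^2}{p}\Big)^q, \tag{12}$$

where the numerator is bounded by the AM–GM inequality. For a matrix $M$, write $\|M\alpha\|_2^2$ as a sum over the rows of $M$. The triangle inequality in $L^q$ then gives

$$\mathbb E\|M\alpha\|_2^{2q}\le\big(q\|M\|_F^2/p\big)^q. \tag{13}$$

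(a) This is a moment version of [SC12, Lemma 7.5]. For $i,j$ in clusters $k\ne\ell$ we have $G_{ij}=\alpha_i^\top U_k^\top U_\ell\alpha_j$. Bound the joint density by $\overline C^2$, and apply (12) and then (13):

$$\mathbb E\,G_{ij}^{2q}\le\overline C^2\big(q^2\chi_{k\ell}^2/(d_kd_\ell)\big)^q.$$

Take $q=\lceil6\Lambda\rceil$. By Markov's inequality, $|G_{ij}|\le eq\chi_{k\ell}/\sqrt{d_kd_\ell}$ except with probability $\overline C^2e^{-2q}\le N^{-12}$. Also $|G_{ij}|\le\chi_{k\ell}$ always. A union bound proves (a).

(b) Let $p=d_\ell$ and let $v$ be a unit vector. By (12), $W=d_\ell\langle v,\alpha\rangle^2$ has $\mathbb EW=1$ and $\mathbb EW^2\le3$. The Paley–Zygmund inequality gives

$$\Pr(W>b^2)\ge(1-b^2)^2/\mathbb EW^2\ge(1-b^2)^2/3=:\theta.$$

Condition on a point $y_i$ of cluster $\ell$. Each other point of that cluster independently satisfies $|G_{ij}|>b/\sqrt d$ with probability at least $\underline C\theta$. By (2), if $\kappa\le\theta/22$, the probability that none does is at most

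$$\exp\big(-\underline C\theta(N_\ell-1)\big)\le N^{-11}.$$

A union bound over $i$ proves (b).

(c) A point $y_j$ outside cluster $\ell$ is independent of $\mathcal U_\ell$. By rotation invariance, $\|U_\ell^\top y_j\|_2$ has the law of $\|M\alpha\|_2$ with $p=n$ and $M=(I_d\ \ 0)$. Apply (13) and Markov's inequality with $q=\lceil6\log N\rceil$. This gives $\|U_\ell^\top y_j\|_2\le e\sqrt{qd/n}$ except with probability $N^{-12}$. This norm bounds $|G_{ij}|$ for every $i$ in cluster $\ell$, so a union bound over $j$ and $\ell$ proves (c). □

## 5 Concluding Remarks

The original proof uses the in-radius to bound $\|c_i\|_1$ and to rule out $c_i=0$. When $\lambda\asymp1/\sqrt d$, the value $F_i(0)$ gives the first and a single correlated neighbor gives the second.

We have shown that some separation of the subspaces is necessary, but we do not claim that (1) is optimal. Finding the weakest affinity condition under which every member of $S$ yields the SDP is a natural next question.
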